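\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mT}{\mathcal{T}}

\begin{document}

\title{Deep ReLU network regression on a manifold of finite smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schmidt-Hieber's risk bound for deep ReLU networks with inputs on a $d^*$-dimensional manifold assumes infinitely smooth local coordinates. For squared loss and a fixed noise level, this assumption is known to be unnecessary. We show that it cannot be dropped in general, and we determine how far it can be weakened. For a $\beta$-H\"older function on an unknown manifold of smoothness $1<\alpha<\beta,$ we find the minimax risk up to constants, for every $L^q$-loss and uniformly over all noise levels in $[0,1].$ The classical rate holds if and only if $\alpha\geq\beta-d^*/q$ for noiseless data, and if and only if $\alpha\geq \beta-(2\beta+d^*)/q$ for a fixed noise level. A sparse ReLU network with parameters bounded by one attains the minimax rate without knowledge of $\alpha.$ Below these thresholds, no local estimator with vanishing bandwidth attains it.
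\end{abstract}

\section{Introduction}

Consider $n$ training pairs $(X_i,Y_i)$ whose inputs are drawn independently from a distribution $\mu$ on an unknown $d^*$-dimensional manifold $\mM\subset[0,1]^d,$ with $1\leq d^*<d.$ The outputs are
\begin{align}
Y_i=f_0(X_i)+\tau\eps_i,\qquad i=1,\ldots,n.
\label{eq.mod}
\end{align}
The $\eps_i$ are independent standard normal variables, independent of the inputs, and $\tau\in[0,1]$ is the noise level. The function $f_0$ has H\"older smoothness $\beta$ on the ambient space.

Schmidt-Hieber \cite{SH19} proved that a deep ReLU network with $O(\eta^{-d^*/\beta}\log(1/\eta))$ non-zero parameters, all bounded by one, approximates $f_0$ uniformly on $\mM$ up to error $\eta.$ For $\tau=1,$ he deduced the rate $n^{-2\beta/(2\beta+d^*)}$ for the squared prediction error, up to logarithmic factors. Both results assume that the local coordinates of $\mM$ are smooth of every order.

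It is natural to ask how much of this assumption is needed, and the literature suggests that none of it is. Nakada and Imaizumi \cite{NI} obtained the same exponents from the Minkowski dimension alone, and Kohler, Langer and Reif \cite{KLR} treated Lipschitz manifolds. These risk bounds concern squared loss and a fixed noise level. However, \cite{SH19} motivates the problem with noiseless data, and it measures the approximation error in the supremum norm. We show that in both situations the smoothness of the manifold enters the optimal rate.

Suppose that the local coordinates have smoothness $\alpha,$ where $1<\alpha<\beta,$ and put
\begin{align}
h_\gamma:=n^{-1/d^*}\vee\big(\tau^2/n\big)^{1/(2\gamma+d^*)}.
\label{eq.h}
\end{align}
This is the usual bandwidth for smoothness $\gamma.$ Our main result is that the minimax risk in $L^q(\mu)$ is of the order
\begin{align}
h_\beta^{\beta}+h_\alpha^{\alpha+d^*/q},\qquad 1\leq q\leq\infty,
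\label{eq.rate}
\end{align}
uniformly in $n$ and $\tau.$ The first term is the classical rate. It determines the order of \eqref{eq.rate} precisely when
\begin{align}
\alpha\geq\beta-\frac{2\beta+d^*}{q}\quad(\tau=1),
\qquad\qquad
\alpha\geq\beta-\frac{d^*}{q}\quad(\tau=0).
\label{eq.thresholds}
\end{align}
For $\tau=1$ and $q=2$ the condition is void, which explains why it does not appear in earlier work. The lower bound holds even if the manifold is known. The upper bound is attained by a network of the size used in \cite{SH19}, constructed without knowledge of $\mM,$ $\alpha$ or $q.$

The result has three further features. First, the rate for $q=\infty$ contains no logarithm. In local coordinates $f_0$ is only $\alpha$-smooth, and for $\tau=1$ the supremum norm rate over an $\alpha$-H\"older ball is $(\log n/n)^{\alpha/(2\alpha+d^*)}$ \cite{Stone}. Additional ambient smoothness removes the logarithm and leaves the exponent unchanged.

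Second, optimal estimation is not local. When the second term in \eqref{eq.rate} dominates, an optimal prediction at $x$ has to use outputs observed at a distance of order one from $x.$

Third, \cite{SH19} also defines H\"older functions on an arbitrary set, through approximation by polynomials on that set only. On a smooth manifold this gives the restrictions of ambient H\"older functions. For $\alpha<\beta,$ we show that the minimax rates of the two classes can differ by a power of $n.$

Regression on unknown manifolds goes back to the analysis of local polynomials in \cite{BL}. For ReLU networks, further bounds are given in \cite{CJLZ,JSLH,NL}, and \cite{Nagler} removes the logarithmic factors on the cube. These works use squared loss and a fixed noise level. Work on intrinsically defined H\"older classes usually takes the manifold to be at least as smooth as the function, see for instance \cite{RR}. The effect of the smoothness of the manifold on pointwise density estimation is studied in \cite{BH}. Noiseless regression with random design is treated in \cite{KK,BDKKW}. Krieg and Sonnleitner \cite{KS1,KS2} showed that, on convex domains and on smooth manifolds, random points are as good as optimal points for a range of Sobolev classes and losses. Remark \ref{rem.active} shows that this fails in our setting. Rates that are uniform in the noise level were obtained in \cite{DNPPS} for deterministic designs on the cube.

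The lower bounds follow from standard testing arguments once the right manifolds are found. Most of the work goes into showing that no other manifold is harder. Here we combine three known tools: the description of optimal linear estimators by a modulus of continuity \cite{Donoho}, bases of maximal volume, also called Auerbach bases or barycentric spanners \cite{AK}, and the leave-one-out principle \cite{HLW}. The new step is to apply the last two to finite differences along the manifold, rather than to point evaluations. The convex sets of Taylor polynomials in our estimator are noisy versions of sets used in \cite{FK}.

Section \ref{sec.net} recalls the network classes. Section \ref{sec.manifold} introduces the function spaces and the manifolds, and bounds the size of a function that is small on a random sample. The minimax results are stated in Section \ref{sec.risk}. All proofs are in Section \ref{sec.proofs}.

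{\it Notation:} For vectors, $|\cdot|$ is the maximum norm and $|\cdot|_2$ the Euclidean norm. Throughout, $1<\alpha<\beta$ and $n\geq2.$ The constants $c,C,$ and those hidden in $\lesssim$ and $\asymp,$ may depend on $d,d^*,\alpha,\beta,q$ and on the radii $A,K$ introduced below. They do not depend on $n,\tau,\mu$ or $f_0.$

\section{Deep feedforward neural networks}
\label{sec.net}

We use the classes of \cite{SH20,SH19}. A ReLU network with $L$ hidden layers is a function
\begin{align*}
x\mapsto W_L\sigma_{v_L}W_{L-1}\cdots W_1\sigma_{v_1}W_0x,
\end{align*}
where the $W_j$ are matrices and $\sigma_v(y)=(y-v)_+$ componentwise. Let $\mF(L,p,s)$ be the set of such functions from $\R^d$ to $\R$ with at most $p$ units in each hidden layer and at most $s$ non-zero parameters, all in $[-1,1].$

Networks can be run in parallel, and networks with non-negative outputs can be composed. A non-negative number can be carried through a layer at the cost of one parameter. If it is stored in two units, it can be doubled in one layer at the cost of four parameters. Beyond these rules we only need approximate multiplication.

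\begin{lem}[\cite{SH20}; Lemma 4 in \cite{SH19}]
\label{lem.mult}
For every integer $M\geq1$ there is a network with $M+4$ hidden layers of width six and parameters in $[-1,1]$ that maps $[0,1]^2$ to $[0,1]$ and differs there from $(x,y)\mapsto xy$ by at most $2^{-M}.$
\end{lem}

\section{Recovery of a function on a manifold from random inputs}
\label{sec.manifold}

We define the two H\"older classes and the admissible designs, and explain where the second term in \eqref{eq.rate} comes from. Theorem \ref{thm.modulus} at the end of the section is the basis of all our upper bounds.

{\bf H\"older functions on a subset:} Let $\Pi$ be the space of polynomials on $\R^d$ of degree less than $\beta,$ and put $N:=\dim\Pi.$ Let $\Pi_K$ consist of those $\sum_\gamma c_\gamma x^\gamma\in\Pi$ with $\gamma!|c_\gamma|\leq K$ for all multi-indices $\gamma.$ Following \cite{SH19}, a function $f:D\to\R$ belongs to $C_d^\beta(D,K)$ if for every $a\in D$ there is a polynomial $P_af\in\Pi_K$ such that
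\begin{align}
|f(x)-P_af(x)|\leq K|x-a|^\beta\qquad\text{for all }x\in D.
\label{eq.holder}
\end{align}
The definition applies in the same way to other dimensions and indices, and componentwise to vector valued functions. We regard the family $(P_af)_{a\in D}$ as given together with $f.$ It determines $f,$ since $f(a)=P_af(a).$ For $D\subseteq[0,1]^d,$ we have $|f|\leq NK,$ and the admissible families form a convex, symmetric and compact subset of the product space $\Pi_K^D.$

We call $C_d^\beta([0,1]^d,K)$ the {\it ambient class}. By Taylor's formula it contains a classical H\"older ball. Its restrictions to $\mM$ belong to $C_d^\beta(\mM,K).$

{\bf Manifolds with $\alpha$-smooth local coordinates:} The next definition is a quantitative version of Definition 1 in \cite{SH19} for a single smoothness index. The maps $\varphi_j$ play the role of the inverse coordinate maps.

\begin{defi}
\label{defi.design}
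The class $\mP(\alpha,A)$ consists of all probability measures $\mu$ on compact $d^*$-dimensional manifolds $\mM\subset[0,1]^d$ with the following property. The manifold is the union of the images of at most $A$ maps $\varphi_j\in C_{d^*}^\alpha([0,1]^{d^*},A),$ and
\begin{align*}
|\varphi_j(u)-\varphi_j(v)|\geq \frac{|u-v|}{A},\qquad
\frac{\operatorname{vol}(U)}{A}\leq\mu(\varphi_j(U))\leq A\operatorname{vol}(U)
\end{align*}
for all points $u,v$ and all Borel sets $U$ in $[0,1]^{d^*}.$
\end{defi}

If $\mM$ has smooth local coordinates in the sense of \cite{SH19} and $\mu$ has a density bounded away from zero and infinity, then $\mu\in\mP(\alpha,A)$ for each $\alpha$ and large enough $A.$ No lower bound on the reach is imposed.

{\bf A manifold with one bump:} Take a manifold with a flat piece and raise a bump of width $b$ and height $b^\alpha$ on it. Let $y$ be the coordinate in the direction of the bump. The linear functions $y$ and $-y$ agree on the flat part. They cannot be told apart if the bump contains no input, or if its height is hidden by the noise. This happens for $b\asymp h_\alpha$ and causes an $L^q$-error of order $b^{\alpha+d^*/q}.$

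One would normally fill the manifold with bumps to increase the error to $b^\alpha.$ Here this does not work. An observed bump reveals the normal derivative of $f_0,$ and this derivative varies slowly. Each observed bump therefore carries information on the others.

{\bf Main idea for the upper bound:} For a list $S$ of points in $[0,1]^d,$ define
\begin{align}
\omega(x;S):=\max\Big\{|f(x)|:\ f\in C_d^\beta(D,K),\ \sum_{z\in S}f(z)^2\leq\tau^2\Big\}
\label{eq.modulus}
\end{align}
with $D=[0,1]^d.$ Define $\omega^\circ(x;S)$ in the same way with $D=S\cup\{x\}.$ Neither quantity involves the manifold, and neither increases when points are added to $S.$ They bound the error of suitable linear estimators of $f_0(x),$ see Lemma \ref{lem.linear}.

To bound $\omega,$ we attach to each $x\in\mM$ a finite difference $\Lambda_x$ of width $b$ along the manifold. On ambient polynomials, $\Lambda_x$ measures the roughness of $\mM$ near $x.$ These functionals lie in a space of fixed dimension. Among those attached to the inputs in a cube of side $\rho\geq b,$ all but a few are therefore bounded combinations of the others. By exchangeability, a new input is unlikely to be one of the few. Using this for all scales $\rho$ gives the following bound.

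{\bf Main recovery bound:} Put
\begin{align*}
\phi_n:=h_\beta^\beta+h_\alpha^{\alpha+d^*/q},\qquad
\phi_n^\circ:=h_\beta^\beta+h_\alpha^{\alpha+(1-\alpha/\beta)d^*/q}.
\end{align*}

\begin{thm}
\label{thm.modulus}
Let $1\leq q<\infty$ and $\mu\in\mP(\alpha,A).$ Let $X,X_1,\ldots,X_n$ be independent with law $\mu,$ and $S=(X_1,\ldots,X_n).$ Then
\begin{align*}
E\,\omega(X;S)^q\lesssim\phi_n^q.
\end{align*}
If $q\notin\{d^*/\beta,\,2+d^*/\beta\},$ then also $E\,\omega^\circ(X;S)^q\lesssim(\phi_n^\circ)^q.$ For the two excluded values, this holds with an additional factor $\log n.$
\end{thm}

For $\tau=0,$ every function in the ambient class that interpolates the data is within $2\omega$ of $f_0.$ So every such interpolant has $L^q$-risk $O(\phi_n).$

\section{Statistical risk bounds}
\label{sec.risk}

In model \eqref{eq.mod}, define
\begin{align*}
R_q(\widehat f,f_0):=\big(E\|\widehat f-f_0\|_{L^q(\mu)}^q\big)^{1/q}\quad(q<\infty),
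\qquad
R_\infty(\widehat f,f_0):=E\|\widehat f-f_0\|_{L^\infty(\mM)}.
\end{align*}
Thus $R_2^2$ is the prediction risk of \cite{SH19}. In the lower bounds we assume $A\geq A_0,$ for a constant $A_0$ depending only on $d,d^*,\alpha.$ All of them hold with $\mu$ the normalized volume measure of a manifold that is known to the estimator.

\begin{thm}
\label{thm.main}
For $1\leq q\leq\infty,$
\begin{align*}
\inf_{\widehat f}\ \sup_{\mu\in\mP(\alpha,A)}\ \sup_{f_0\in C_d^\beta([0,1]^d,K)}R_q(\widehat f,f_0)
\ \asymp\ h_\beta^\beta+h_\alpha^{\alpha+d^*/q}.
\end{align*}
The upper bound is attained by one estimator that depends only on the data and on $d^*,\beta,K,\tau.$ It takes its values in $\mF(L,p,s),$ where
\begin{align*}
L\lesssim\log n,\qquad p\lesssim h_\beta^{-d^*},\qquad s\lesssim h_\beta^{-d^*}\log n.
\end{align*}
\end{thm}

Comparing the two terms gives \eqref{eq.thresholds}. For $\tau=1$ we have $h_\beta^{-d^*}=n^{d^*/(2\beta+d^*)},$ so the network has the size prescribed in Theorem 3 of \cite{SH19}. The functions in the lower bound are smooth, bounded by one and supported inside the cube. Hence the theorem also holds for the class of functions on $\R^d$ used there. For noiseless data, the minimax prediction risk is of the order
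\begin{align*}
n^{-2\beta/d^*}+n^{-1-2\alpha/d^*}.
\end{align*}
Our network is not the empirical risk minimizer, and we make no claim on the cost of computing it.

The next result concerns functions that satisfy \eqref{eq.holder} on the manifold only.

\begin{thm}
\label{thm.onM}
For $1\leq q<\infty$ with $q\notin\{d^*/\beta,\,2+d^*/\beta\},$
\begin{align*}
\inf_{\widehat f}\ \sup_{\mu\in\mP(\alpha,A)}\ \sup_{f_0\in C_d^\beta(\mM,K)}R_q(\widehat f,f_0)
\ \asymp\ h_\beta^\beta+h_\alpha^{\alpha+(1-\alpha/\beta)d^*/q}.
\end{align*}
For the two excluded values, the lower bound remains valid and the upper bound holds with an additional factor $(\log n)^{1/q}.$
\end{thm}

We do not know whether this logarithm is needed. For this class, the classical rate fails for every $\alpha<\beta$ as soon as $q>2+d^*/\beta$ if $\tau=1,$ and as soon as $q>d^*/\beta$ if $\tau=0.$

Call an estimator {\it $\rho$-local} if $\widehat f(x)$ depends on the outputs only through those $Y_i$ with $|X_i-x|\leq\rho.$ It may depend on all inputs. Local polynomial estimators with a compactly supported kernel and bandwidth of order $\rho$ are of this type, whatever their degree.

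\begin{thm}
\label{thm.local}
(i) Let $1\leq q<\infty$ and $h_\alpha\leq\rho\leq1.$ There is a $\mu\in\mP(\alpha,A)$ such that every $\rho$-local estimator satisfies
\begin{align*}
\sup_{f_0\in C_d^\beta([0,1]^d,K)}R_q(\widehat f,f_0)\gtrsim\rho^{-d^*/q}\,h_\alpha^{\alpha+d^*/q}.
\end{align*}
(ii) There is a single $\mu\in\mP(\alpha,A),$ on a manifold that is infinitely smooth except at one point, such that for all $n,$ $\tau$ and $1\leq q\leq\infty,$ every estimator satisfies
\begin{align*}
\sup_{f_0\in C_d^\beta([0,1]^d,K)}R_q(\widehat f,f_0)\gtrsim(\log n)^{-2(\beta-1)}\,h_\alpha^{\alpha+d^*/q}.
\end{align*}
\end{thm}

Part (ii) shows that the slower rate is not caused by letting the manifold vary with $n.$ As an example, take noiseless data on a curve, with $\alpha=2$ and $\beta=4.$ The classical rate for the prediction risk is $n^{-8}.$ The minimax rate is $n^{-5}$ over the ambient class and $n^{-9/2}$ over $C_d^\beta(\mM,K).$ Estimators that are local at the classical scale $1/n$ cannot do better than $n^{-4}.$

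\begin{rem}
\label{rem.active}
The loss is due to the random inputs. Suppose that $\mM$ is known and that we may choose the inputs. Take a grid of mesh $\rho=Ch_\beta.$ In each of the $O(\rho^{-d^*})$ closed cells that meet $\mM,$ choose at most $N$ points of $\mM$ whose evaluation functionals on $\Pi$ form a basis of maximal volume, as in Lemma \ref{lem.exposed} below. On $\Pi,$ evaluation at any other point of $\mM$ in the cell is a combination of these functionals with coefficients in $[-1,1].$ For large $C,$ each chosen point can be observed $\gtrsim n\rho^{d^*}$ times. Applying the same combination to the averaged outputs gives an error of order $\rho^\beta+\tau(n\rho^{d^*})^{-1/2}\lesssim h_\beta^\beta.$ So chosen inputs yield the classical rate for both classes and all $q<\infty.$ Below the thresholds \eqref{eq.thresholds}, they improve on uniformly distributed inputs by a power of $n.$
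\end{rem}

\section{Proofs}
\label{sec.proofs}

Write $m:=d^*.$ The maps $\varphi_j$ are Lipschitz with a uniformly bounded constant. For $0<\rho\leq1$ and $x\in\mM,$ this gives
\begin{align}
\mM\text{ meets }O(\rho^{-m})\text{ cells of a grid of mesh }\rho,
\qquad
\mu(\{z:|z-x|\leq\rho\})\gtrsim\rho^m.
\label{eq.geometry}
\end{align}

Let $\mT$ be the space of polynomials on $\R^m$ of degree at most $\alpha\beta.$ For $x\in\mM,$ let $\varphi$ be the first of the maps $\varphi_j$ whose image contains $x.$ Put $u:=\varphi^{-1}(x),$ and let $\widetilde\varphi$ be the vector of polynomials that approximates $\varphi$ at $u.$ If $I\subseteq[0,1]^m$ is a cube of side $b$ containing $u,$ then $|\varphi-\widetilde\varphi|\leq Ab^\alpha$ on $I.$ For every $P\in\Pi,$ we thus have $P\circ\widetilde\varphi\in\mT$ and
\begin{align}
\sup_I|P\circ\varphi-P\circ\widetilde\varphi|\lesssim b^\alpha\sup_{|z-x|\leq Cb}|\nabla P(z)|.
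\label{eq.chart}
\end{align}

{\bf Finite differences along the manifold:} Choose $N':=\dim\mT$ points in $(0,1)^m$ at which interpolation from $\mT$ is unique. By continuity, small cubes $U_1,\ldots,U_{N'}\subset[0,1]^m$ around them have the following property. For all probability measures $\nu_r$ on $U_r$ and all $v\in[0,1]^m,$ there are unique numbers $c_r$ with
\begin{align}
T(v)=\sum_rc_r\int T\,d\nu_r\quad\text{for all }T\in\mT,
\qquad\text{and}\quad |c_r|\leq C.
\label{eq.reproduce}
\end{align}

Given $x\in\mM$ and $b\in\{1,1/2,1/4,\ldots\},$ let $I$ be a dyadic cube of side $b$ containing $u,$ with ties broken by a fixed rule. Let $U_r(I)\subset I$ be the rescaled copies of the $U_r,$ and put $V_r(x,b):=\varphi(U_r(I)).$ There is a constant $\kappa>0$ such that $\mu(V_r(x,b))\geq2\kappa b^m.$

Let $S'$ be a sample of size $k$ from $\mu,$ and let $k^{-1/m}\leq b_0\leq1.$ Call $x$ {\it regular} if each $V_r(x,b)$ contains at least $\kappa kb^m$ points of $S',$ for every dyadic $b\in[b_0,1].$ By Chernoff's inequality, for each fixed $x\in\mM,$
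\begin{align}
\P(x\text{ is not regular})\leq N'\sum_{i\geq0}e^{-\kappa k(2^ib_0)^m/4}\lesssim e^{-\kappa kb_0^m/4}.
\label{eq.regular}
\end{align}
For regular $x$ and dyadic $b\in[b_0,1],$ let $\overline g_r$ be the average of a function $g$ over the points of $S'$ in $V_r(x,b).$ We rescale \eqref{eq.reproduce} to $I$ and apply it at $u$ to the empirical measures of the preimages of these points. This gives bounded coefficients $c_r$ such that
\begin{align}
\Lambda_xg:=g(x)-\sum_rc_r\overline g_r
\quad\text{vanishes whenever }g\circ\varphi|_I\in\mT.
\label{eq.Lambda}
\end{align}
The functional $\Lambda_x$ is determined by $x,$ $b$ and $S'.$ Its coefficients have bounded absolute sum, and it only involves points within distance $Cb$ of $x.$

\begin{lem}
\label{lem.difference}
Let $x,y\in\mM$ with $y$ regular, and suppose that $b\vee|x-y|\leq\rho\leq1.$ Let $S'\cup\{x,y\}\subseteq D\subseteq[0,1]^d,$ and let $f\in C_d^\beta(D,K)$ satisfy $\sum_{z\in S'}f(z)^2\leq\tau^2.$ Then
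\begin{itemize}
\item[(a)] $|\Lambda_yf-f(y)|\lesssim\tau(kb^m)^{-1/2};$
\item[(b)] $|\Lambda_yf|\lesssim b^\alpha;$
\item[(c)] $|\Lambda_y(f-P_xf)|\lesssim\rho^\beta;$
\item[(d)] $|\Lambda_y(f-P_xf)|\lesssim b^\beta+b^\alpha\rho^{\beta-1}$ if $D=[0,1]^d.$
\end{itemize}
\end{lem}

\begin{proof}
By the Cauchy--Schwarz inequality, $|\overline f_r|\leq\tau(\kappa kb^m)^{-1/2}.$ This is (a). Inequality \eqref{eq.holder} gives (c), and also $|\Lambda_y(f-P_yf)|\lesssim b^\beta.$ By \eqref{eq.chart} and \eqref{eq.Lambda},
\begin{align}
|\Lambda_yP|\lesssim b^\alpha\sup_{|z-y|\leq Cb}|\nabla P(z)|\qquad\text{for all }P\in\Pi.
\label{eq.LambdaP}
\end{align}
Taking $P=P_yf\in\Pi_K$ yields (b).

For (d), put $P=P_yf-P_xf.$ By \eqref{eq.holder}, $|P|\lesssim\rho^\beta$ on $\{z\in[0,1]^d:|z-y|\leq\rho\}.$ This set contains a cube of side $\rho.$ After rescaling, the equivalence of norms on $\Pi$ shows that $|\nabla P|\lesssim\rho^{\beta-1}$ within distance $C\rho$ of $y.$ Now write $f-P_xf=(f-P_yf)+P$ and use \eqref{eq.LambdaP}.
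\end{proof}

\begin{lem}
\label{lem.exposed}
Let $(\lambda_i)$ be a finite family of linear forms on $\Pi,$ and let $\ell\geq1$ be an integer. Call an index $i$ {\em exposed} if there is a $P\in\Pi$ for which fewer than $\ell$ indices $j\neq i$ satisfy $|\lambda_j(P)|\geq|\lambda_i(P)|/N.$ Then at most $\ell N$ indices are exposed.
\end{lem}

\begin{proof}
From the family, select a basis of its span whose determinant has maximal absolute value. If all forms vanish, select any one index. By Cramer's rule, every member of the family is a combination of the selected ones with coefficients in $[-1,1].$ Remove the selected indices and repeat, for $\ell$ rounds in total or until no index is left. At most $\ell N$ indices are removed. If $i$ is not removed and $P\in\Pi,$ then each round contains an index $j$ with $|\lambda_j(P)|\geq|\lambda_i(P)|/N.$ So $i$ is not exposed.
\end{proof}

We treat the two moduli together. Let $(\Omega,\Delta)$ be either of the pairs
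\begin{align*}
\Omega=\omega,\quad\Delta(b,\rho)=b^\beta+b^\alpha\rho^{\beta-1},
\qquad\text{or}\qquad
\Omega=\omega^\circ,\quad\Delta(b,\rho)=\rho^\beta.
\end{align*}
Both moduli are upper semicontinuous in $(x,S)$ by compactness, and hence measurable.

\begin{lem}
\label{lem.tail}
Let $S',S''$ be samples of size $k$ from $\mu,$ and let $X\sim\mu,$ all independent. Write $\Omega=\Omega(X;S'\cup S''),$ and let $G$ be the event that $X$ is regular with respect to $S'$ and $b_0.$ For $b_0\leq b\leq\rho\leq1,$ put $e(b):=\tau(kb^m)^{-1/2}.$ Then
\begin{align}
&\Omega\leq C\big(e(b)+b^\alpha\big)\quad\text{on }G,\label{eq.always}\\
&\P\Big(G\cap\big\{\Omega>C\big(e(b)+\Delta(b,\rho)\big)\big\}\Big)\lesssim(b/\rho)^m.\label{eq.tail}
\end{align}
\end{lem}

\begin{proof}
Rounding $b$ and $\rho$ up to dyadic numbers changes only the constants, so assume that both are dyadic. Then \eqref{eq.always} follows from Lemma \ref{lem.difference} (a) and (b).

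For \eqref{eq.tail}, condition on $S'.$ Partition $[0,1]^d$ into cells of side $\rho,$ and put $\ell:=\lceil kb^m\rceil\leq2kb^m.$ In each cell, apply Lemma \ref{lem.exposed} to the forms $\Lambda_y|_\Pi,$ where $y$ runs through the regular members of the list $(X,S'')$ in that cell. By \eqref{eq.geometry}, there are $O(\ell\rho^{-m})$ exposed members in total. The $k+1$ members of the list are exchangeable, and being exposed does not depend on their order. Hence $X$ is regular and exposed with probability $O(\ell\rho^{-m}/k)=O((b/\rho)^m).$

Suppose that $X$ is regular and not exposed. Let $f$ attain the maximum in the definition of $\Omega,$ and put $P:=P_Xf.$ The cell of $X$ contains at least $\ell$ regular points $y$ of $S''$ with $|\Lambda_XP|\leq N|\Lambda_yP|.$ One of them satisfies $|f(y)|\leq\tau/\sqrt\ell\leq e(b).$ For this point, Lemma \ref{lem.difference} (a) gives $|\Lambda_yf|\lesssim e(b).$ Using (a) again, together with (c) or (d),
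\begin{align*}
|f(X)|&\leq|f(X)-\Lambda_Xf|+|\Lambda_X(f-P)|+N|\Lambda_yf|+N|\Lambda_y(f-P)|\\
&\lesssim e(b)+\Delta(b,\rho).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.modulus}]
In part (I) we integrate the tail bound on the event $G.$ In part (II) we remove this event without losing a logarithm.

{\it Part (I):} We keep the setting of Lemma \ref{lem.tail}, with $k\leq n.$ Put
\begin{align*}
\widetilde h_\gamma:=b_0\vee(\tau^2/k)^{1/(2\gamma+m)},\qquad
\theta_0:=\widetilde h_\beta^\beta,\qquad\theta_1:=\widetilde h_\alpha^\alpha,\qquad
b(\theta):=b_0\vee\Big(\frac{\tau^2}{k\theta^2}\Big)^{1/m}.
\end{align*}
Then $\theta_0\leq\theta_1\leq1$ and $e(b(\theta))\leq\theta.$ The function $b(\cdot)$ is non-increasing, with $b(\theta_0)=\widetilde h_\beta$ and $b(\theta_1)=\widetilde h_\alpha.$ Consequently,
\begin{align*}
b(\theta)^\beta\leq\theta\leq b(\theta)^\alpha\qquad\text{for }\theta_0\leq\theta\leq\theta_1.
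\end{align*}
For such $\theta,$ choose
\begin{align*}
\rho(\theta):=\big(\theta/b(\theta)^\alpha\big)^{1/(\beta-1)}\quad\text{if }\Omega=\omega,
\qquad
\rho(\theta):=\theta^{1/\beta}\quad\text{if }\Omega=\omega^\circ.
\end{align*}
In both cases, $b(\theta)\leq\rho(\theta)\leq1$ and $\Delta(b(\theta),\rho(\theta))\leq2\theta.$ By \eqref{eq.always} with $b=\widetilde h_\alpha,$ we have $\Omega\lesssim\theta_1$ on $G.$ Integrating \eqref{eq.tail} therefore gives
\begin{align*}
E[\Omega^q\mathbf 1_G]\lesssim\theta_0^q+\int_{\theta_0}^{\theta_1}F(\theta)\,\frac{d\theta}{\theta},
\qquad
F(\theta):=\theta^q\Big(\frac{b(\theta)}{\rho(\theta)}\Big)^m.
\end{align*}
The function $F$ is the maximum of two multiples of powers of $\theta.$ A power with non-zero exponent contributes $O(F(\theta_0)+F(\theta_1))$ to the integral. A power with exponent zero contributes at most $F(\theta_0)\log(1/\theta_0).$

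For $\Omega=\omega,$
\begin{align*}
F(\theta_0)=\theta_0^q\,\widetilde h_\beta^{m(\alpha-1)/(\beta-1)},\qquad F(\theta_1)=\widetilde h_\alpha^{\alpha q+m}.
\end{align*}
Since $\alpha>1,$ we have $F(\theta_0)\log(1/\theta_0)\lesssim\theta_0^q.$ For $\Omega=\omega^\circ,$ the two exponents are $q-m/\beta$ and $q-2-m/\beta,$ while $F(\theta_0)=\theta_0^q$ and $F(\theta_1)=\widetilde h_\alpha^{\alpha q+m(1-\alpha/\beta)}.$ We conclude that
\begin{align}
E[\omega^q\mathbf 1_G]\lesssim\widetilde h_\beta^{\beta q}+\widetilde h_\alpha^{\alpha q+m},
\qquad
E[(\omega^\circ)^q\mathbf 1_G]\lesssim\widetilde h_\beta^{\beta q}+\widetilde h_\alpha^{\alpha q+m(1-\alpha/\beta)}.
\label{eq.onG}
\end{align}
For the two exceptional values of $q,$ the second bound has an additional factor $\log n.$

{\it Part (II):} As $\Omega\leq NK,$ we may assume that $n\geq16.$ Let $i^*$ be the largest integer with $16^{i^*}\leq n.$ From $S,$ extract pairwise disjoint subsamples $S_i',S_i'',$ $i=1,\ldots,i^*,$ where both $S_i'$ and $S_i''$ have size $k_i:=\lfloor n4^{-i}\rfloor.$ Apply part (I) to the $i$-th pair, with $b_0$ replaced by $b_i:=(16^i/n)^{1/m}\leq1.$ Denote the resulting modulus and event by $\Omega_i$ and $G_i.$ We have $k_ib_i^m\geq4^i/2$ and $\widetilde h_\gamma\leq16^ih_\gamma.$ By \eqref{eq.regular}, $\P(G_i^c\mid X)\lesssim\exp(-c4^i).$

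Put $G_0:=\varnothing.$ Considering the first $i$ for which $G_i$ occurs, we find
\begin{align*}
\Omega(X;S)^q\leq\sum_{i=1}^{i^*}\Omega_i^q\,\mathbf 1_{G_i}\mathbf 1_{G_{i-1}^c}+(NK)^q\mathbf 1_{G_{i^*}^c}.
\end{align*}
Given $X,$ the event $G_{i-1}$ is independent of $\Omega_i\mathbf 1_{G_i}.$ Thus \eqref{eq.onG} yields
\begin{align*}
E\,\omega(X;S)^q\lesssim\phi_n^q\sum_{i\geq1}C^ie^{-c4^{i-1}}+e^{-c\sqrt n/4}\lesssim\phi_n^q,
\end{align*}
where we used $\phi_n\geq n^{-\beta/m}.$ The same computation applies to $\omega^\circ.$
\end{proof}

{\bf Construction of the estimators:} From now on $S=(X_1,\ldots,X_n),$ $Y=(Y_1,\ldots,Y_n)^\top,$ and we omit $S$ from the notation for the moduli. The next lemma is classical, see \cite{Donoho}. We include its short proof.

\begin{lem}
\label{lem.linear}
Let $\Theta\subset\R\times\R^n$ be non-empty, compact, convex and symmetric. Suppose that $\eta>\max\{t:(t,y)\in\Theta,\ |y|_2\leq\tau\}.$ Then there is a $w\in\R^n$ with
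\begin{align*}
\max_{(t,y)\in\Theta}|t-w^\top y|+\tau|w|_2<\eta.
\end{align*}
\end{lem}

\begin{proof}
The set $\Theta$ is disjoint from the closed convex set $[\eta,\infty)\times\{y:|y|_2\leq\tau\}.$ Strict separation gives $a\geq0$ and $v\in\R^n$ with $\max_\Theta(at-v^\top y)<a\eta-\tau|v|_2.$ The left side is non-negative, so $a>0.$ Take $w=v/a$ and use the symmetry of $\Theta.$
\end{proof}

In particular, if $(t,y)\in\Theta$ and $Y=y+\tau\eps,$ then $|w^\top Y-t|\leq\eta(1+|\xi|)$ for a standard normal variable $\xi.$ The choices of weights and linear forms below can all be made with rational coordinates. Taking the first admissible choice in a fixed enumeration makes the estimators measurable.

\begin{proof}[Proof of the upper bound in Theorem \ref{thm.onM}]
For $x\in[0,1]^d,$ apply Lemma \ref{lem.linear} with $\eta=\omega^\circ(x)+h_\beta^\beta$ to
\begin{align*}
\Theta=\big\{\big(f(x),(f(X_i))_i\big):f\in C_d^\beta(S\cup\{x\},K)\big\},
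\end{align*}
and set $\widehat f(x):=w^\top Y.$ If $x\in\mM,$ the restriction of $f_0$ belongs to $C_d^\beta(S\cup\{x\},K).$ Hence $E[|\widehat f(x)-f_0(x)|^q\mid S]\lesssim(\omega^\circ(x)+h_\beta^\beta)^q.$ Integrate with respect to $\mu$ and apply Theorem \ref{thm.modulus}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm.main}]
Choose the integer $J\geq0$ such that $h:=4^{-J}\in(h_\beta/4,h_\beta].$ We estimate Taylor polynomials, combine them by a partition of unity, bound the risk, and then convert the result into a network.

{\it Part (I): Taylor polynomials.} For $a\in[0,1]^d,$ the set
\begin{align*}
B_a:=\Big\{P_af:\ f\in C_d^\beta([0,1]^d,K),\ \sum_if(X_i)^2\leq\tau^2\Big\}+h^\beta\Pi_1
\end{align*}
is the unit ball of a norm $\|\cdot\|_a$ on $\Pi.$ By \eqref{eq.holder} and \eqref{eq.modulus},
\begin{align}
|P(x)|\lesssim\|P\|_a\big(\omega(x)+|x-a|^\beta+h^\beta\big),\qquad P\in\Pi,\ x\in[0,1]^d.
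\label{eq.norm}
\end{align}
By Auerbach's lemma, every finite-dimensional normed space has a basis of unit vectors whose dual basis also consists of unit vectors. So we can choose linear forms $\lambda_1,\ldots,\lambda_N$ with
\begin{align*}
\max_r|\lambda_r(P)|\leq\|P\|_a\leq2N\max_r|\lambda_r(P)|\qquad\text{for all }P\in\Pi.
\end{align*}
For each $r,$ apply Lemma \ref{lem.linear} with $\eta=2$ to the set of all $(\lambda_r(P_af),(f(X_i))_i)$ with $f$ in the ambient class. This gives a vector $w_r.$ Let $\widehat P_a$ minimize $\sum_r(\lambda_r(P)-w_r^\top Y)^2$ over $P\in\Pi_K.$ Since $P_af_0\in\Pi_K,$ and since projection onto a convex set is a contraction,
\begin{align*}
Z_a:=1+\|\widehat P_a-P_af_0\|_a\lesssim1+\max_r|w_r^\top Y-\lambda_r(P_af_0)|.
\end{align*}
Each conditional moment of $Z_a$ given $S$ is therefore bounded by a constant.

{\it Part (II): Partition of unity.} For $j=0,\ldots,J,$ put $\rho_j:=4^jh.$ Let $\mG_j$ be the set of points in $\rho_j\mathbb Z^d\cap[0,1]^d$ within distance $2\rho_j$ of $S.$ By \eqref{eq.geometry}, $\sum_j\#\mG_j\lesssim h^{-m}.$ Define
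\begin{align*}
H_{j,a}(x):=\prod_{r=1}^d\Big(1-\frac{|x_r-a_r|}{\rho_j}\Big)_+,\qquad
\chi_j:=\sum_{a\in\mG_j}H_{j,a},\qquad\chi_{-1}:=0,
\end{align*}
and
\begin{align}
\overline f:=\sum_{j=0}^J\sum_{a\in\mG_j}(1-\chi_{j-1})H_{j,a}\widehat P_a.
\label{eq.fbar}
\end{align}
On $[0,1]^d$ we have $0\leq\chi_j\leq1.$ Moreover, $\chi_j(x)=1$ if $\operatorname{dist}(x,S)\leq\rho_j,$ and $\chi_j(x)=0$ if $\operatorname{dist}(x,S)\geq3\rho_j.$ It follows that $\chi_{j-1}\chi_j=\chi_{j-1}$ and $\chi_J=1.$ So the weights $(1-\chi_{j-1})H_{j,a}$ are non-negative, and their sum is $\sum_j(\chi_j-\chi_{j-1})=1.$

Put $\delta(x):=h\vee\operatorname{dist}(x,S).$ The weight of $(j,a)$ at $x$ vanishes unless $\delta(x)/3<\rho_j<4\delta(x)$ and $|x-a|<\rho_j.$ On a cell $Q$ of the grid of mesh $h,$ the function $\delta$ varies by a factor of at most two. Thus only boundedly many weights are non-zero somewhere on $Q,$ and $S$ determines which ones. Let $Z_Q$ be the maximum of the corresponding $Z_a.$ Its conditional moments given $S$ are bounded. By \eqref{eq.holder} and \eqref{eq.norm},
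\begin{align}
|\overline f(x)-f_0(x)|\lesssim Z_Q\big(\omega(x)+\delta(x)^\beta\big),\qquad x\in Q.
\label{eq.pointwise}
\end{align}
For $x\in\mM,$ \eqref{eq.geometry} gives $\P(\operatorname{dist}(x,S)>\rho)\leq e^{-cn\rho^m}.$ Since $h\gtrsim n^{-1/m},$ we have $E\,\delta(x)^t\lesssim h^t$ for each fixed $t>0.$ Together with Theorem \ref{thm.modulus}, this proves $R_q(\overline f,f_0)\lesssim\phi_n$ for $q<\infty.$

{\it Part (III): The supremum norm.} We first show that $\omega$ cannot be large on a very small set only. Let $x\in\mM$ and $\theta:=\omega(x)>0,$ and let $f$ attain the maximum in \eqref{eq.modulus}. Take a cube $I\subseteq[0,1]^m$ of side $b=c(\theta^{1/\alpha}\wedge h)$ that contains $u=\varphi^{-1}(x).$ The polynomial $T:=P_xf\circ\widetilde\varphi\in\mT$ satisfies $|T(u)|=\theta.$ For small $c,$ \eqref{eq.holder} and \eqref{eq.chart} give $|f\circ\varphi-T|\leq\theta/4$ on $I,$ and $\varphi(I)$ lies within distance $h$ of $x.$

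By the equivalence of norms on $\mT,$ we have $|\nabla T|\lesssim b^{-1}\max_I|T|$ on $I.$ So $|T|\geq\theta/2$ on a fixed proportion of $I,$ near a maximizer of $|T|.$ It follows that $\omega\geq|f|\geq\theta/4$ on a set of $\mu$-measure $\gtrsim\theta^{m/\alpha}\wedge h^m$ within distance $h$ of $x.$

Fix $t\geq1$ and put $t':=t+m/\alpha.$ Let $3Q$ be the cube with the same center as $Q$ and side $3h.$ Distinguishing the cases $\theta^{1/\alpha}\leq h$ and $\theta^{1/\alpha}>h,$ we get
\begin{align*}
\sup_{Q\cap\mM}\omega^{t'}\lesssim\int_{3Q}\big(\omega^t+h^{-m}\omega^{t'}\big)\,d\mu.
\end{align*}
We sum over the $O(h^{-m})$ cells that meet $\mM.$ The cubes $3Q$ have bounded overlap, so \eqref{eq.pointwise} and Theorem \ref{thm.modulus} give
\begin{align*}
E\|\overline f-f_0\|_{L^\infty(\mM)}^{t'}
\lesssim h_\beta^{\beta t}+h_\alpha^{\alpha t+m}+h_\beta^{-m}\big(h_\beta^{\beta t'}+h_\alpha^{\alpha t'+m}\big)
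\lesssim h_\beta^{\beta t}+h_\alpha^{\alpha t'}.
\end{align*}
In the last step we used $h_\alpha\leq h_\beta$ and $\beta t'-m\geq\beta t.$ Put $\gamma:=\beta(2\alpha+m)/(2\beta+m)\in(\alpha,\beta).$ By \eqref{eq.h}, $h_\beta^\beta\leq h_\alpha^\gamma.$ If $t$ is so large that $\gamma t\geq\alpha t+m,$ then $h_\beta^{\beta t}\leq h_\alpha^{\alpha t'}.$ Hence $R_\infty(\overline f,f_0)\lesssim h_\alpha^\alpha.$

{\it Part (IV): The network.} Expand each $\widehat P_a$ in monomials. Then \eqref{eq.fbar} is a linear combination, with coefficients in $[-K,K],$ of $O(h^{-m})$ terms. Each term is the product of $1-\chi_{j-1},$ $H_{j,a}$ and fewer than $\beta$ coordinates of $x.$

Two layers compute $(\rho_j-|x_r-a_r|)_+,$ and $2(J-j)$ doublings divide this number by $\rho_j.$ By Lemma \ref{lem.mult}, each $H_{j,a}$ is then approximated within $d2^{-M}$ by a network $\widetilde H_{j,a}$ of bounded width and depth $O(J+M),$ with values in $[0,1].$ One unit computes $(1-\sum_a\widetilde H_{j-1,a})_+\in[0,1],$ which is within $O(h^{-m}2^{-M})$ of $1-\chi_{j-1}.$ A bounded number of further multiplications gives each term. We make $\lceil K\rceil$ copies of each term, so that the final linear combination has weights in $[-1,1].$

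All intermediate values are non-negative and can be carried forward to equalize the depths. Every layer has $O(h^{-m})$ units and non-zero parameters. The resulting network $\widehat f$ satisfies $|\widehat f-\overline f|\lesssim h^{-2m}2^{-M}$ on $[0,1]^d.$ With $M=1+\lceil(\beta+2m)\log_2(1/h)\rceil,$ this error is $O(h^\beta)$ and the depth is $O(\log n).$ Thus $\widehat f$ has the stated size and risk.
\end{proof}

{\bf Lower bounds:} We use the following form of the arguments of Le Cam and Assouad, see Chapter 2 in \cite{Tsybakov}. Call a function $\psi$ on $\mM$ {\it hidden} if
\begin{align*}
\mu(\psi\neq0)\leq\frac1{2n}\qquad\text{or}\qquad\|\psi\|_{L^2(\mu)}^2\leq\frac{\tau^2}{2n}.
\end{align*}

\begin{lem}
\label{lem.testing}
Let $f_+-f_-=2\psi$ on $\mM,$ with $\psi$ hidden, and let $\P_\pm$ be the corresponding laws of the data. For every estimator and $1\leq q\leq\infty,$
\begin{align}
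\sum_\pm\P_\pm\Big(\big\|(\widehat f-f_\pm)\mathbf 1_{\{\psi\neq0\}}\big\|_{L^q(\mu)}\geq\|\psi\|_{L^q(\mu)}\Big)\geq\frac18.
\label{eq.twopoint}
\end{align}
If $\psi_1,\ldots,\psi_J$ are hidden and have disjoint supports, and $q<\infty,$ then
\begin{align}
\max_{\xi\in\{-1,1\}^J}R_q\Big(\widehat f,\sum_j\xi_j\psi_j\Big)^q\geq\frac1{16}\sum_j\|\psi_j\|_{L^q(\mu)}^q.
\label{eq.assouad}
\end{align}
\end{lem}

\begin{proof}
For one observation, the Hellinger affinity is $\int\exp(-\psi^2/(2\tau^2))\,d\mu$ if $\tau>0,$ and $\mu(\psi=0)$ if $\tau=0.$ It is at least $1-1/(2n).$ For $n$ observations it is therefore at least $1/2,$ and
\begin{align*}
\int d\P_+\wedge d\P_-\geq\frac12\Big(\int\sqrt{d\P_+d\P_-}\Big)^2\geq\frac18.
\end{align*}
By the triangle inequality, at least one of the two events in \eqref{eq.twopoint} always occurs. This proves \eqref{eq.twopoint}. For \eqref{eq.assouad}, average over $\xi.$ On the support of $\psi_j,$ apply \eqref{eq.twopoint} to each pair of sign vectors that differ only in position $j.$
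\end{proof}

By \eqref{eq.h}, either $h_\gamma^m=1/n$ or $h_\gamma^{2\gamma+m}=\tau^2/n.$ For a small enough constant $c_1,$ this gives the implication
\begin{align}
b\leq c_1h_\gamma,\quad|\psi|\leq b^\gamma,\quad\mu(\psi\neq0)\leq Cb^m
\qquad\Longrightarrow\qquad\psi\text{ is hidden.}
\label{eq.hidden}
\end{align}

Write $x-(1/2,\ldots,1/2)=(u,y,z)\in\R^m\times\R\times\R^{d-m-1},$ and let $W:=\{|(u,y,z)|\leq1/4\}.$ Fix a compact $C^\infty$ manifold $\mM_0\subset(0,1)^d$ of dimension $m,$ without boundary, such that $\mM_0\cap W=\{y=0,\,z=0\}\cap W.$ One can take the boundary of the box $[-2/5,2/5]^m\times[-2/5,0]$ in $\{z=0\},$ with its edges smoothed.

Let $g$ be supported in $\{|u|\leq1/8\},$ with $|g|\leq1/8.$ Replace the flat piece $\mM_0\cap W$ by the graph $y=g(u).$ Call the result $\mM_g,$ and its normalized volume measure $\mu_g.$ We parametrize the graph by one map, and cover the rest by fixed maps whose images avoid the modified part. This shows that $\mu_g\in\mP(\alpha,A_0),$ with $A_0$ depending only on $d,m,\alpha$ and a bound for the $\alpha$-H\"older norm of $g.$

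In each dimension, let $\zeta$ be a smooth function with values in $[0,1]$ that equals one for $|v|\leq1/2$ and vanishes for $|v|\geq1.$ We use the following standard consequence of Taylor's formula. Any sum of functions $\pm b_j^\gamma\zeta((\cdot-a_j)/b_j)$ with $b_j\leq1$ and disjoint supports has $\gamma$-H\"older norm bounded by a constant. The same holds for any other fixed smooth function with compact support in place of $\zeta.$ Below, $c_1$ and $c_2$ are sufficiently small constants in $(0,1).$

\begin{proof}[Proof of the lower bounds in Theorems \ref{thm.main} and \ref{thm.onM}, and of Theorem \ref{thm.local}]
\

{\it Part (I): The classical term.} Take $g=0$ and $b=c_1h_\beta.$ On the flat piece, choose $J\asymp b^{-m}$ points $a_j$ such that the functions $\psi_j=c_2b^\beta\zeta((\cdot-a_j)/b)$ have disjoint supports in $W.$ They are hidden by \eqref{eq.hidden}. All their signed sums belong to the ambient class, and hence to $C_d^\beta(\mM_0,K).$ Now \eqref{eq.assouad} gives the lower bound $h_\beta^\beta$ in both theorems for $q<\infty.$ For $q=\infty$ this term is not needed, because $h_\beta^\beta\leq h_\alpha^\alpha.$

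{\it Part (II): Local estimators and the ambient class.} Let $b=c_1h_\alpha$ and $b\leq\rho\leq1.$ Choose $J\asymp\rho^{-m}$ points $u_j\in[-1/16,1/16]^m$ at mutual distance at least $6\rho,$ and put
\begin{align}
g(u):=\sum_{j=1}^Jb^\alpha\zeta\Big(\frac{u-u_j}{b}\Big).
\label{eq.bumps}
\end{align}
The $j$-th bump is the part of the graph above $\{|u-u_j|\leq b\}.$ Let $\psi_j$ equal $c_2y$ on this bump and zero on the rest of $\mM_g.$ By \eqref{eq.hidden}, $\psi_j$ is hidden, and
\begin{align}
\|\psi_j\|_{L^q(\mu_g)}\asymp b^{\alpha+m/q}.
\label{eq.bumpnorm}
\end{align}
The fixed smooth function $f(x):=c_2\,y\,\zeta(4(u,y,z))$ belongs to the ambient class. It equals $\sum_j\psi_j$ on $\mM_g.$

Let $\widehat f$ be $\rho$-local. Different bumps are more than $\rho$ apart. Hence the restriction of $\widehat f$ to the $j$-th bump has the same law under $f_0=\pm f$ as under $f_0=\pm\psi_j.$ For $q<\infty,$ apply \eqref{eq.twopoint} on each bump and sum over $j.$ This gives
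\begin{align*}
R_q(\widehat f,f)^q+R_q(\widehat f,-f)^q\geq\frac18\sum_j\|\psi_j\|_{L^q(\mu_g)}^q\gtrsim\rho^{-m}h_\alpha^{\alpha q+m},
\end{align*}
which is Theorem \ref{thm.local} (i).

For $\rho=1$ there is a single bump, and $f=\psi_1$ on $\mM_g.$ Then \eqref{eq.twopoint} gives the lower bound $h_\alpha^{\alpha+m/q}$ for every estimator and all $1\leq q\leq\infty.$ This completes the proof of Theorem \ref{thm.main}.

{\it Part (III): The class on the manifold.} Use \eqref{eq.bumps} with $\rho:=b^{\alpha/\beta}\geq b.$ For small $c_1,$ we have $\rho\leq1/32.$ We claim that $f_\xi:=\sum_j\xi_j\psi_j$ belongs to $C_d^\beta(\mM_g,K)$ for every choice of signs.

Let $a\in\mM_g.$ Suppose first that $a$ lies on the graph above $\{|u-u_j|\leq2\rho\}$ for some $j,$ and set $P_af_\xi:=c_2\xi_jy.$ On the graph, $f_\xi-P_af_\xi$ vanishes outside the other bumps. At a point $x$ of another bump we have $|x-a|\geq\rho,$ and so
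\begin{align*}
|f_\xi(x)-P_af_\xi(x)|\leq2c_2b^\alpha=2c_2\rho^\beta\leq2c_2|x-a|^\beta.
\end{align*}
At a point $x\in\mM_g\setminus W,$ the difference is at most $c_2,$ while $|x-a|\geq1/8.$

For all other $a,$ set $P_af_\xi:=0.$ Every bump is then at distance at least $\rho$ from $a,$ so $|f_\xi(x)|\leq c_2|x-a|^\beta$ on $\mM_g.$ This proves the claim for small $c_2.$ By \eqref{eq.assouad} and \eqref{eq.bumpnorm}, the minimax risk is at least a constant multiple of
\begin{align*}
\rho^{-m/q}b^{\alpha+m/q}\asymp h_\alpha^{\alpha+(1-\alpha/\beta)m/q}.
\end{align*}
This completes the proof of Theorem \ref{thm.onM}.

{\it Part (IV): A single manifold.} Put $u_j:=(1/j,0,\ldots,0)$ and $\rho_j:=1/(4j^2).$ Choose $j_0$ such that, for $j\geq j_0,$ we have $2^{-j}\leq\rho_j/2$ and the cubes $\{|u-u_j|\leq\rho_j\}$ are disjoint subsets of $\{|u|\leq1/8\}.$ Define
\begin{align*}
g(u):=\sum_{j\geq j_0}2^{-j\alpha}\zeta\big(2^j(u-u_j)\big).
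\end{align*}
This function has bounded $\alpha$-H\"older norm and is infinitely smooth away from $u=0.$

Given $n$ and $\tau,$ let $j\geq j_0$ be minimal with $2^{-j}\leq c_1h_\alpha.$ Then $2^{-j}\asymp h_\alpha$ and $j\lesssim\log n.$ The function
\begin{align*}
f(x):=c_2\rho_j^{\beta}\cdot\frac{y}{\rho_j}\,\zeta\Big(\frac{(u-u_j,y,z)}{\rho_j}\Big)
\end{align*}
belongs to the ambient class. On $\mM_g,$ it equals $c_2\rho_j^{\beta-1}y$ on the $j$-th bump and vanishes elsewhere. It is hidden by \eqref{eq.hidden}, and its $L^q(\mu_g)$-norm is of the order $\rho_j^{\beta-1}h_\alpha^{\alpha+m/q}.$ Applying \eqref{eq.twopoint} to $\pm f$ proves Theorem \ref{thm.local} (ii).
\end{proof}

\end{document}
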